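\documentclass[letter,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}

\title{\LARGE\bf Convergence Rates of Random Markov Chains with Memory: The Golden Ratio, Periodic Orbits and Freezing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence rate of a Markov chain with memory is set by the second U-eigenvalue $\lambda_2$ of its transition tensor. We compute it in two limits for tensors with independent random transition vectors. For fixed memory depth $d$, $n\to\infty$ nodes, and dense, exchangeable, light-tailed vectors, $n|\lambda_2|^2$ converges to an explicit constant. For a uniformly random tensor with $d=2$, it is the golden ratio. For a fixed network and $d\to\infty$, we allow arbitrary nonconstant vectors whose law depends on the current node, provided that the mean chain is primitive and no transition is deterministic. We find all U-eigenvalues outside an explicit disc, and the limit of $|\lambda_2|$. In this second regime, the mean-field closure with positive product initial data is asymptotically exact, uniformly in time.
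\end{abstract}

\section{Introduction}

A walker whose next step depends on its last $d$ positions is the basic model of diffusion with memory. Cui et al.\ \cite{cui} encode such walks on directed hypergraphs by a paired tensor. They identify the convergence rate with the modulus of its second U-eigenvalue $\lambda_2$, and they use a mean-field closure to replace $n^d$ equations by $n$. This raises two questions: how large is $\lambda_2$, and when is the closure correct? A large network alone does not justify the closure, because splitting each node into interchangeable copies changes neither the aggregated chain nor its closure. We therefore study typical tensors.

Two bodies of work are relevant. The \emph{tensor literature} \cite{ling,wuchu,han} gives convergence criteria and deterministic bounds. \emph{Random matrix theory} gives sharp answers without memory. These include the circular law for random Markov matrices \cite{bcc} and the spectral edge of sparse random digraphs, bounded above in \cite{coste} and below in \cite{costezhu}. An unfolded chain differs from these models: its support lies in a fixed de Bruijn graph, and its mean has Jordan blocks of size $d$. The closest model with this structure is McGoff's random subshift of finite type, for which the limit of the leading eigenvalue is known \cite{mcgoff}.

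\textbf{We prove three results.}
1. For fixed $d$ and $n\to\infty$, under the density, symmetry and moment conditions of Assumption~\ref{as:large}, $n|\lambda_2|^2$ tends to the positive root of
$\phi^d=\kappa(\phi^{d-1}+\dots+1)$,
where $\kappa$ is the relative variance of a transition probability.
2. For fixed $n$ and $d\to\infty$, under the nondegeneracy conditions of Assumption~\ref{as:long}, the U-eigenvalues outside a disc of radius $\rho$ come only from the projected chain and from periodic orbits. Moreover, $|\lambda_2|\ge\rho-o(1)$. The radius is a minimum over fractional moments and can be smaller than its second-moment value.
3. Under the same assumption, the exact node distribution and the closure, started from positive product data, follow the projected chain uniformly in time.

For the second result we use the strategy of \cite{bcg}, which is to prove tightness of $\det(I-zP)$ and then identify its coefficients. The new steps are a fractional-moment bound for determinants and a lower bound that makes a long trace a polynomial of bounded degree.

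\textbf{Notation:} Distributions are row vectors, $\one$ is the all-ones column, and $\spr$ is the spectral radius. Matrix inequalities are entrywise. Positive constants $C,c$ may change from line to line and do not depend on the parameter that tends to infinity. ``Whp'' means with probability tending to one.

\section{Preliminaries on Unfolded Chains and Random Determinants}

\subsection{Transition Tensors and U-Eigenvalues}

Let $\mathcal V=\{1,\dots,n\}$, whose elements we call nodes or letters. A history is a word $w=(w_1,\dots,w_d)\in\mathcal W=\mathcal V^d$, where $w_d$ is the current node. A transition tensor of order $m=d+1$ assigns a probability vector $p_w$ on $\mathcal V$ to each history. The unfolded matrix $P$ has entries
\[
P\big(w,(w_2,\dots,w_d,j)\big)=p_w(j),
\]
and zeros elsewhere. A \emph{path} is a sequence of words related by such shifts. A path of given length at most $d$ is determined by its endpoints.

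Up to relabeling and transposition, $P$ is the unfolding of \cite{cui}. Its eigenvalues $1=\lambda_1,\lambda_2,\dots$, ordered by decreasing modulus, are thus the U-eigenvalues. For a string $x$, put $x[s]=(x_{s-d+1},\dots,x_s)$. Then
\begin{equation}\label{eq:trace}
\tr P^t=\sum_{x\in\mathcal V^{\mathbb Z_t}}\ \prod_{s\in\mathbb Z_t}p_{x[s]}(x_{s+1}),
\end{equation}
and
\begin{equation}\label{eq:low}
|\tr P^t-1|\le n^d|\lambda_2|^t .
\end{equation}
The vectors $p_w$ will always be independent. We write $\bar P=\E P$ and $\Xi=P-\bar P$.

\subsection{Known Tools}

We use four published facts. In the first two, $1\le\theta\le2$.

\textbf{(F1)} For $a_1,\dots,a_M\in\mathbb C^N$, consider
\[
\sum_{|I|=N}|\det(a_i)_{i\in I}|^\theta\prod_{i\in I}s_i .
\]
After any $N-2$ derivatives in nonnegative directions, its Hessian has at most one positive eigenvalue. Indeed, for $\theta=2$ this polynomial is stable, hence Lorentzian \cite{bh}. Raising its coefficients to a power in $(0,1]$ preserves the Lorentzian property \cite[Thm.~1.7]{alov}, \cite{bh}.

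\textbf{(F2)} For $a\in\mathbb C$ and independent centered complex variables $U_i$,
$\E|a+\sum_i U_i|^\theta\le|a|^\theta+C\sum_i\E|U_i|^\theta$ \cite{vbe}.

\textbf{(F3)} Fix $n$ and $h$. There is a set of strings of a common length, called \emph{markers}, with two properties. Occurrences of markers in any string are at least $h$ apart, and the number of marker-free words of length $d$ is bounded in $d$. This follows from Krieger's marker lemma \cite[Lemma~10.1.8]{lm}, in which a marker-free word has period less than $h$ apart from boundedly many letters at its ends.

\textbf{(F4)} Let $f\ne0$ be a real multilinear polynomial of degree at most $k$ in $J$ uniform signs. Then $\Pr(f^2>\frac12\E f^2)\ge9^{-k}/4$, by the Bonami and Paley--Zygmund inequalities \cite{od}. Also, the probabilities that flipping the $\ell$-th sign changes the indicator of $f>0$ sum over $\ell$ to at most $2J^{1-2^{-k}}$ \cite[Thm.~1.2]{drst}.

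\subsection{Fractional Moments of Determinants}

Fix $\theta\in(1,2]$. For finite measures with compact support in $\mathbb C^N$, define the symmetric multilinear form
\[
\mathcal D(\nu_1,\dots,\nu_N)=\int|\det(a_1,\dots,a_N)|^\theta\prod_i d\nu_i(a_i).
\]
The next inequality is analogous to the Pl\"ucker-type inequalities for mixed areas in \cite{as}.

\begin{lemma}[Four-point inequality]\label{lem:four}
Fix $N-2$ arguments of $\mathcal D$. Let $b_{ij}$ be its value when the other two are the $i$-th and $j$-th of four given measures. Then
\[
b_{12}b_{34}\le2b_{13}b_{24}+2b_{14}b_{23}.
\]
\end{lemma}

\begin{proof}
By approximation, assume that all supports are finite. By (F1), the matrix $(b_{ij})$ has at most one positive eigenvalue. This remains true when its nonnegative diagonal is replaced by zeros. The new matrix has trace zero, so its determinant is nonpositive. With $u,v,w$ the square roots of $b_{12}b_{34}$, $b_{13}b_{24}$, $b_{14}b_{23}$, that determinant equals
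\[
(u+v+w)(u-v-w)(u-v+w)(u+v-w).
\]
It would be positive if $u>v+w$. Hence $u^2\le2v^2+2w^2$.
\end{proof}

\begin{lemma}[Determinant bound]\label{lem:det}
For each $\eta>0$ there is $C_0=C_0(\theta,\eta)$ with the following property. Let $M',M''$ be bounded, centered random $N\times N$ matrices whose pairs of $i$-th rows are independent for different $i$. Suppose that $X=I-(1+\eta)M'$ always has determinant $1$. Let $\hat M''$ be an independent copy of $M''$, and put
\[
S_{ij}=C_0\,\E|(\hat M''X^{-1})_{ij}|^\theta .
\]
Partition the indices into sets $A$ and $B$. Suppose that $\sum_{k\ge1}\tr(S_{AA})^k\le1$, and that all entries of $S_{BB}+\sum_{k\ge0}S_{BA}(S_{AA})^kS_{AB}$ are at most $\Gamma$. Then
\[
\E|\det(I-M'-M'')|^\theta\le C(|B|,\Gamma).
\]
\end{lemma}

\begin{proof}
For centered, possibly dependent $U,V$, write $a+U+V$ as a convex combination of $a+(1+\eta)U$ and $a+(1+1/\eta)V$. Convexity, (F2) and Jensen's inequality give, for a suitable $C_0$,
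\[
\E|a+U+V|^\theta\le\E|a+(1+\eta)U|^\theta+\tfrac{C_0}{4}\E|V|^\theta .
\]
Let $\alpha_i$ be the law of row $i$ of $X$, and let $\beta_i$ be $C_0/4$ times the law of row $i$ of $M''$. Applying the last inequality row by row bounds the desired moment by $\mathcal D(\alpha_1+\beta_1,\dots,\alpha_N+\beta_N)$.

For an index set $L$, let $Z_L$ be the value of $\mathcal D$ with arguments $\alpha_l+\beta_l$ for $l\in L$ and $\alpha_l$ for $l\notin L$. For $i,j\notin L$, let $Z_Ls^L_{ij}$ be its value after replacing $\alpha_j$ by $\beta_i$. Then $Z_\emptyset=1$, and Cramer's rule gives $s^\emptyset=S/4$.

Add an index $k$ to $L$, and write $s=s^L$. Multilinearity gives $Z_{L+k}=Z_L(1+s_{kk})$. Lemma~\ref{lem:four}, applied to $\beta_i,\beta_k,\alpha_j,\alpha_k$, gives
\begin{equation}\label{eq:rec}
\begin{split}
s^{L+k}_{ij}&\le\frac{s_{ij}+2s_{ij}s_{kk}+2s_{ik}s_{kj}}{1+s_{kk}}\\
&\le(1+s_{kk})s_{ij}+2s_{ik}s_{kj}.
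\end{split}
\end{equation}

Let $\Theta^L_{ij}$ be the total $S$-weight of the walks of positive length from $i$ to $j$ with interior vertices in $L$. We claim that $Z_L\le2$ and $4s^L\le Z_L\Theta^L$ as the indices of $A$ are added one at a time. Inductively, \eqref{eq:rec} gives
\[
4s^{L+k}_{ij}\le Z_{L+k}\big(\Theta^L_{ij}+\Theta^L_{ik}\Theta^L_{kj}\big)\le Z_{L+k}\Theta^{L+k}_{ij}.
\]
Each step increases $\log Z$ by at most $\Theta^L_{kk}/2$. These increments sum to at most $1/2$ by the trace condition, which proves the claim. Thus $Z_A\le2$ and $s^A_{ij}\le\Gamma$. Another $|B|$ applications of \eqref{eq:rec} finish the proof.
\end{proof}

\section{Large Networks with Fixed Memory}

\begin{assumption}\label{as:large}
The depth $d$ is fixed and $n\to\infty$. The vectors $p_w$ are i.i.d., with exchangeable coordinates. The variables $\xi_w(i)=np_w(i)-1$ satisfy $\kappa_n:=\E\xi_w(i)^2\to\kappa\in(0,\infty)$, and $\E|\xi_w(i)|^r\le(Cr)^r$ for all integers $r\ge1$.
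\end{assumption}

For $1\le j\le d$, let $\phi_j$ be the positive solution of
\begin{equation}\label{eq:phi}
\kappa\,(\phi^{-1}+\dots+\phi^{-j})=1,
\end{equation}
and define $\phi_{j,n}$ in the same way with $\kappa_n$. Then $\kappa=\phi_1<\dots<\phi_d$.

\subsection{Counting Marked Strings}

Call a subset $A$ of an interval or cycle \emph{$j$-dense} if it meets every $j$ consecutive positions. For an interval or cycle of length $\ell$,
\begin{equation}\label{eq:renew}
c\,\phi_{j,n}^\ell\le\sum_{A\ j\text{-dense}}\kappa_n^{|A|}\le C\phi_{j,n}^\ell .
\end{equation}
Indeed, the numbers $\kappa_n\phi_{j,n}^{-a}$, $1\le a\le j$, form a probability law for the gaps of $A$, and its renewal probabilities lie between $c$ and $1$.

Fix an integer $q\ge1$, and take an odd integer $t\sim\log^2n$. A \emph{configuration} consists of $q$ strings, either all cyclic with positions $\mathbb Z_t$ or all linear with positions $1-d,\dots,t$. In each string, a $j$-dense subset of the positions $1,\dots,t$ is marked. The \emph{tail} at position $a$ is $x[a-1]$, and the \emph{hyperedge} at $a$ is $(x[a-1],x_a)$. The weight of the configuration is
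\[
W=\E\prod_{a\ \mathrm{marked}}\xi_{x[a-1]}(x_a).
\]
Let $e$ count the positions whose letter occurs at least three times in the configuration. Let $s$ count the marked positions whose hyperedge occurs at no other marked position. The \emph{defect} is $\delta=e+s$. The following encoding is in the spirit of \cite{fk}.

\begin{lemma}[Cost of defects]\label{lem:count}
The sum of $|W|$ over configurations of defect $\delta$ is at most
\[
n^{C'}(n\phi_{j,n})^{qt/2}\,t^{C(\delta+1)}n^{-\delta/6},
\]
where $C'$ is a constant, equal to $0$ in the cyclic case.
\end{lemma}

\begin{proof}
Consider a product of $r\le qt$ factors from one vector $\xi_w$, in which $s'$ coordinates occur exactly once. Its mean has modulus at most
\begin{equation}\label{eq:row}
(Cqt)^r(2qt/n)^{s'/2}.
\end{equation}
For $s'=0$ this is H\"older's inequality. Otherwise, use exchangeability to average one single coordinate over all indices not used by the other factors, and apply $\sum_i\xi_w(i)=0$. This gives at most $qt$ products, each with coefficient at most $2/n$ in modulus and with $s'-1$ or $s'-2$ single coordinates. Induction proves \eqref{eq:row}.

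Suppose that $W\neq0$. Then every marked tail occurs at another marked position, so its letters are repeated. Marked tails cover all positions, except $O(1)$ at the ends of linear strings. Hence there are at most $qt/2-e/6+C'$ distinct letters.

If the letter at $u$ occurs exactly twice, let $\iota(u)$ be its other position. Call $u$ \emph{regular} if $\iota(u)$ and $\iota(u+1)$ are defined and $\iota(u+1)=\iota(u)+1$. Away from the ends, $u$ and $u+1$ lie in a common marked hyperedge. If that hyperedge is repeated and neither letter occurs three or more times, then $u$ is regular. So there are $O(\delta+1)$ irregular positions.

The partition of positions by equality of letters is determined by the irregular positions, one value of $\iota$ in each run of regular positions, and the partition of the positions where $\iota$ is undefined. There are therefore at most $t^{C(\delta+1)}$ such partitions. Fix one of them.

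Call $u$ \emph{clean} if $u-d,\dots,u-1$ are regular. Only $O(\delta+1)$ positions are not clean. If $u$ is clean, so is $\iota(u)$. These two positions carry the same hyperedge, and its tail occurs nowhere else. Hence either neither is marked, or both are marked and together contribute a factor $\kappa_n$ to $W$.

The map $\iota$ pairs the $O(\delta+1)$ maximal clean runs by translations. No run is paired with itself. For an interval this would give a fixed point of $\iota$, and for a whole cycle it would require $t$ to be even. By \eqref{eq:renew}, the sum over marks on clean positions is at most $C^{\delta+1}\phi_{j,n}^{qt/2}$. By \eqref{eq:row}, the remaining positions contribute at most $t^{C(\delta+1)}n^{-s/2}$. Multiplying by the number of letter assignments proves the lemma.
\end{proof}

\subsection{The Convergence Rate}

\begin{thm}[Large networks]\label{thm:large}
Under Assumption~\ref{as:large}, the following hold.
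\begin{enumerate}
\item \textbf{Rate:} $n|\lambda_2|^2\to\phi_d$ in probability.
\item \textbf{Number of slow modes:} For $1\le j<d$ and $\epsilon>0$, whp at most $n^{d-j}\log^4n$ U-eigenvalues satisfy $n|\lambda|^2>\phi_j+\epsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
Expand $P^t=(\bar P+\Xi)^t$. Let $R_j$ be the sum of the products without $j$ consecutive factors $\bar P$. Lemma~\ref{lem:count} for two linear strings bounds the mean squared Frobenius norm of $R_j$ by $n^C(\phi_{j,n}/n)^t$. Hence, whp,
\begin{equation}\label{eq:R}
\|R_j\|\le n^C(\phi_{j,n}/n)^{t/2}.
\end{equation}
All columns of $\bar P^d$ are constant, $\bar P\one=\one$, and $\Xi\one=0$. So $P^t-R_d$ takes values in the constant vectors. Passing to the quotient by constants gives $|\lambda_2|^t\le\|R_d\|$. Since $n^{C/t}\to1$, this is the upper bound in 1).

For the lower bound, put $T=\tr P^t-1$. The product $\bar P^t$ has trace $1$. Every other product with $d$ cyclically consecutive factors $\bar P$ has trace $0$. Thus $\E(n^tT)^q$ is the sum of $W$ over cyclic configurations with $j=d$. By Lemma~\ref{lem:count}, those with $\delta\ge1$ contribute $o((n\phi_{d,n})^{qt/2})$.

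If $\delta=0$ and $W\ne0$, every position is regular. The strings then form pairs that agree, with their marks, up to a rotation, and there are no other repeated letters. Let $\Omega$ be the sum in \eqref{eq:renew} for the cycle $\mathbb Z_t$ and $j=d$. These configurations contribute nothing for odd $q$, and
\[
(1+o(1))\,(q-1)!!\,(tn^t\Omega)^{q/2}
\]
for even $q$. Therefore $T/\sqrt{t\Omega n^{-t}}$ converges in law to a standard Gaussian. In particular, $|T|\ge(\phi_{d,n}/n)^{t/2}$ whp. Now \eqref{eq:low} gives the lower bound.

For 2), group the terms of $P^t-R_j$ by the first occurrence of $\bar P^j$. Since $\bar P^j$ has rank $n^{d-j}$, the difference has rank at most $r=tn^{d-j}$. So all singular values of $P^t$ after the $r$-th obey \eqref{eq:R}, and the others are at most $n^{d/2}$. For $k=\lfloor n^{d-j}\log^4n\rfloor$, Weyl's product inequality gives
\[
|\lambda_k|^{tk}\le n^{Ck}(\phi_{j,n}/n)^{t(k-r)/2}.
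\]
As $n^{r/k}\to1$, we obtain $n|\lambda_k|^2\le\phi_j+o(1)$.
\end{proof}

\begin{remark}
Without memory, $\sqrt{\kappa/n}$ is the radius in the circular law of \cite{bcc}. With memory, all but a vanishing fraction of the U-eigenvalues still lie asymptotically within this radius. The convergence rate is set by the exceptional ones, so the limiting eigenvalue distribution cannot detect it.
\end{remark}

\section{Long Memory on a Fixed Network}

Fix $n\ge2$ and laws $\mu_1,\dots,\mu_n$ on the probability vectors over $\mathcal V$. Define
\[
K_\theta(i,j)=\int p(j)^\theta\,d\mu_i(p),\qquad \psi(\theta)=\log\spr K_\theta .
\]
The stochastic matrix $K=K_1$ is the \emph{projected chain}.

\begin{assumption}\label{as:long}
The vectors $p_w$ are independent, $p_w$ has law $\mu_{w_d}$, and $d\to\infty$. The matrix $K$ is primitive, some $\mu_i$ is not a point mass, and every $p_w$ almost surely has at least two positive coordinates.
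\end{assumption}

The function $\psi$ is analytic for $\theta>0$, and $\psi(2)<0=\psi(1)$. Put
\begin{equation}\label{eq:rho}
\rho=\min_{1\le\theta\le2}(\spr K_\theta)^{1/\theta}<1,
\end{equation}
and let $\theta_*\in(1,2]$ be the smallest minimizer.

\subsection{Tightness of the Characteristic Polynomial}

Let $\Pi_0$ be a deterministic distribution on $\mathcal W$, and let $f(w)$ be the indicator that $w_d$ is a given node. Define
\[
D(z)=\det(I-zP),\qquad g(z)=\Pi_0(I-zP)^{-1}f .
\]
Both $D$ and $Dg$ are polynomials.

\begin{lemma}[Tightness]\label{lem:tight}
Let $1<R<1/\rho$ be such that $I-zK$ is invertible on $|z|=R$. Then $\E|D(z)|+\E|D(z)g(z)|\le C$ on this circle, uniformly in $d$ and $\Pi_0$.
\end{lemma}

\begin{proof}
It suffices to treat large $d$. Take $\theta=\theta_*$. For $\eta>0$, let $\tilde P=\bar P+(1+\eta)\Xi$ and $Q(w,v)=\E|\tilde P(w,v)|^\theta$. On a shift step, $Q(w,v)=\tilde K(w_d,v_d)$, where $\tilde K\to K_\theta$ as $\eta\to0$. Choose $\eta,\gamma,\gamma'$ with
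\[
R^\theta<\gamma<\gamma'<1/\spr\tilde K .
\]
The row sums and the trace of $Q^t$ are those of $\tilde K^t$. Also, $\bar P(w,v)^\theta\le Q(w,v)$ and $\E|\Xi(w,v)|^\theta\le4Q(w,v)$.

\emph{Step 1: a sparse set meeting all paths.}
Apply (F3) with a large constant $h$, chosen in Step 4. Let $B$ be the set of marker-free words, so that $|B|$ is bounded. The \emph{age} of any other word is the number of letters after its last marker. Let $F$ consist of the words whose age is divisible by $h$. Along a path outside $B$, the age either increases by one or returns to zero. This gives four properties.

(a) Any $h$ consecutive words of a path meet $F\cup B$.

(b) In $t$ steps a path visits $F$ at most $2t/h+2$ times. Indeed, visits of age zero are at least $h$ apart, and so are visits of positive age.

(c) A step that leaves $B$ lands in $F$.

(d) A closed path through a word outside $B$ has length at least $h$, since repeating it repeats a marker.

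\emph{Step 2: splitting the fluctuation.}
Let $\Delta'$ be the coordinate projection onto $F\cup B$, and let $\Delta=I-\Delta'$. Put
\begin{gather*}
G=(I-z\bar P)^{-1},\qquad G_0=(I-z\bar P\Delta)^{-1},\\
\tilde G=(I-z\tilde P\Delta)^{-1}.
\end{gather*}
The first inverse exists because \eqref{eq:trace}, applied to $\bar P$, gives $\det(I-z\bar P)=\det(I-zK)$. The others exist because $(\bar P\Delta)^h=(\tilde P\Delta)^h=0$ by (a).

Direct multiplication shows that $G=\Delta G_0+G\Delta'G_0$. Hence $(I-zP)G=I-M'-M''$, where
\[
M'=z\Xi\Delta G_0,\qquad M''=z\Xi G\Delta'G_0 .
\]
The matrix $X=I-(1+\eta)M'=\tilde G^{-1}G_0$ has determinant $1$. With $\hat\Xi$ an independent copy of $\Xi$,
\begin{equation}\label{eq:MX}
\hat M''X^{-1}=z\hat\Xi G\Delta'\tilde G .
\end{equation}
We verify the conditions of Lemma~\ref{lem:det} with $A=\mathcal W\setminus B$.

\emph{Step 3: bounding $S$.}
Write $K(u)$ for the product of the entries of $K$ along a string $u$. Summing a geometric series and continuing analytically gives
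\[
\big((z\bar P)^dG\big)(w,u)=z^d\,[K(I-zK)^{-1}](w_d,u_1)\,K(u).
\]
Thus $G=\sum_{a<d-h}(z\bar P)^a+G_1$, where
\[
|G_1(w,u)|\le C_hR^dK(u_{h+1},\dots,u_d).
\]
Since $K(i,j)^\theta\le K_\theta(i,j)$ and $R\rho<1$, the rows of $G$ have bounded $\ell^\theta$ norm.

The matrix $\tilde G$ has bounded entries and involves only paths shorter than $h$. So the contribution of $G_1$ to entry $(w,v)$ of \eqref{eq:MX} is at most $C_hR^dK(v_{h+1},\dots,v_{d-h})$. The remaining terms of \eqref{eq:MX} are
\[
z^{a+b}\,\hat\Xi\bar P^{a-1}\Delta'(\tilde P\Delta)^b,\quad 1\le a\le d-h,\ \ 0\le b<h .
\]
Each entry of such a term comes from at most one path. Its random factors are independent, because (a) excludes cycles avoiding $F\cup B$. H\"older's inequality with weights $(\gamma/R^\theta)^{a+b}$ therefore gives
\begin{gather*}
S\le H+\one e^\top,\qquad \|e\|_1\le C_h(R\rho)^{\theta d}\to0,\\
H=C_1\sum_{a\ge1,\,b\ge0}\gamma^{a+b}Q^a\Delta'(Q\Delta)^b,
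\end{gather*}
where $e\ge0$ and $C_1\ge1$ does not depend on $h$ or $d$. Up to the factor $C_1$, the matrix $H$ counts once, with weight $\gamma Q$ per step, each path that meets $F\cup B$ at a positive time.

\emph{Step 4: summing over walks.}
An $H$-walk with $k$ steps and interior vertices in $A$ expands into paths cut into $k$ pieces. By (c), each piece except possibly the last visits $F$ after its start. If the path has length $t$, then $k\le2t/h+3$ by (b).

Choose $\sigma\in(0,1)$ with $(1+\sigma)^2\gamma\le\gamma'$. For large $h$,
\begin{align*}
\sum_{k\le2t/h+3}\binom{t-1}{k-1}C_1^k
&\le(1+\sigma)^t(C_1/\sigma)^{2t/h+3}\\
&\le C_2(\gamma'/\gamma)^t,
\end{align*}
with $C_2=(C_1/\sigma)^3$. The total weight of these walks is thus at most $C_2\sum_{t\ge1}(\gamma'Q)^t$, which has bounded row sums. By (d),
\[
\sum_{k\ge1}\tr(H_{AA})^k\le C_2\sum_{t\ge h}\tr(\gamma'\tilde K)^t .
\]
Fix $h$ so that this is at most $1/2$.

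Now restore $\one e^\top$, splitting each walk at its uses of this term. The result is a geometric series with ratio $O(\|e\|_1)$. The row sums stay bounded, and the sum of traces grows by $O(\|e\|_1)$. So Lemma~\ref{lem:det} applies for large $d$.

\emph{Step 5: including $g$.}
Add an index $0$ to $B$, and extend $M'$ by zeros. Extend $M''$ by the row $\varepsilon\Pi_0G$, the column $z\Xi Gf$ and a zero diagonal entry, where $\varepsilon$ is an independent uniform sign.

The new column of $S$ is bounded, because $Gf$ is obtained by applying $(I-zK)^{-1}$ to a function of the last letter. The new row has bounded sum, because $\Pi_0GX^{-1}=\Pi_0(\Delta+G\Delta')\tilde G$ has bounded $\ell^\theta$ norm. Thus Lemma~\ref{lem:det} still applies. By the Schur complement formula, the extended determinant is
\[
\frac{D(z)}{\det(I-zK)}\Big(1-\varepsilon\big(g(z)-\Pi_0Gf\big)\Big).
\]
Using both values of $\varepsilon$ bounds the moments of $D$ and $Dg$.
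\end{proof}

\subsection{A Lower Bound for Long Traces}

\begin{lemma}[Traces are not small]\label{lem:lower}
Fix an integer $k\ge3$ and $0<r<\rho$. Let $h=\lfloor d/2\rfloor$ and $t=kh$. Then $T=\tr P^t-1$ satisfies $|T|>r^t$ whp.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to degree $k$.}
Fix an integer $J\ge1$. Give each string of length $h$ an independent label, equal to each of $1,\dots,J$ with probability $1/(Jt)$ and to $0$ otherwise. A word has \emph{type} $\ell\ge1$ if its last $h$ letters have label $\ell$, and its $h$-substrings ending $1,\dots,h-1$ letters earlier have label $0$. Typed words are at least $h$ steps apart on every path.

Represent $p_w=\frac12(p'_w+p''_w)+\varepsilon_wb_w$, where $p'_w,p''_w$ are independent samples of $\mu_{w_d}$, $b_w=\frac12(p'_w-p''_w)$, and $\varepsilon_w$ is an independent uniform sign. Given everything except the signs of typed words, \eqref{eq:trace} makes $T$ a polynomial of degree at most $k$ in those signs.

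Call $x\in\mathcal V^{\mathbb Z_t}$ \emph{generic} if its $t$ substrings of length $h$ are distinct. Let $\chi_x^\ell$ indicate that those ending at multiples of $h$ have label $\ell$ and all the others have label $0$. Put
\begin{gather*}
W_x=\chi^\ell_x\prod_{h\mid s}|b_{x[s]}(x_{s+1})|\prod_{h\nmid s}p_{x[s]}(x_{s+1}),\\
Y_\ell(\theta)=\sum_{x\ \mathrm{generic}}W_x^\theta .
\end{gather*}
Suppose that $x$ is generic and $\chi_x^\ell=1$. A closed path of length $t$ through all of $x[h],\dots,x[kh]$ must visit them exactly $h$ steps apart. Successive ones then overlap in at least $h$ letters, so the path is a rotation of $x$. The coefficient of the product of their signs therefore has modulus $tW_x$. Each such set of words arises from at most $k$ strings $x$. Hence the squared degree-$k$ coefficients of $T$ that involve only type $\ell$ sum to at least $Y_\ell(2)$.

\emph{Step 2: the mean of $Y=Y_\ell(\theta)$, for $1\le\theta<\theta_*$.}
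The matrix $e^{-\psi(\theta)}K_\theta$ is diagonally similar to a stochastic matrix. All entries of that matrix are at most $e^{-c}$, because each row has two positive entries. Thus the $K_\theta$-weight of all strings with $a$ steps is at most $Ce^{a\psi(\theta)}$, and that of any single string is at most $Ce^{a\psi(\theta)-ca}$.

Nongeneric cyclic strings have total weight at most $Ct^2e^{t\psi(\theta)-ch}$. To see this, open the cycle at a step lying in neither of two equal substrings. Each letter of the later copy is then determined by earlier letters.

Choose $i_0,j_0$ such that $p(j_0)$ is nonconstant under $\mu_{i_0}$. By primitivity, prescribing the step $(i_0,j_0)$ at all multiples of $h$ costs only a constant factor. The labels cost a factor of order $t^{-k}$, and $\E|b_w(j)|^\theta\le K_\theta(w_d,j)$. Consequently,
\begin{equation}\label{eq:EY}
c\,t^{-k}e^{t\psi(\theta)}\le\E Y\le Ce^{t\psi(\theta)} .
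\end{equation}

\emph{Step 3: concentration.}
Put $q=\theta_*/\theta\in(1,2]$. By the choice of $\theta_*$, we have $\psi(q\theta)<q\psi(\theta)$. Fix a generic $x$, and let $\mathcal F_x$ be generated by all the data attached to its substrings of lengths $h$ and $d$. The strings $y$ that share no $h$-substring with $x$ contribute at most $\E Y$ to $\E[Y\mid\mathcal F_x]$.

To every other generic $y$, assign a \emph{pattern} $\tau$. It consists of the positions of one common $h$-substring and of all \emph{matches}, meaning pairs $(s,s')$ with $y[s]=x[s']$. Suppose that $(s,s')$ and $(s+a,s'')$ are matches with $1\le a\le h$. Genericity of $x$ forces $s''=s'+a$, and the intermediate pairs are matches too. So the matches form at most $k$ diagonal runs, and there are at most $t^C$ patterns. Let $Y^\tau$ be the part of $Y$ with pattern $\tau$.

Discard from $W_y$ the steps at multiples of $h$, the steps matched to multiples of $h$, and the last step of each run. These are at most $3k$ factors, each at most $1$. The other matched steps reproduce the factors of $W_x$ on a set $I$ of positions. The unmatched steps use distinct vectors independent of $\mathcal F_x$. Let $u$ be the number of retained unmatched steps inside the common $h$-substring. Their letters are prescribed, and
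\[
u+|I|\ge h-1-3k .
\]
All these sets of steps are unions of $O(k)$ intervals. The estimates of Step 2 give
\[
\E[Y^\tau\mid\mathcal F_x]\le Ce^{(t-|I|)\psi(\theta)-cu}\prod_{s\in I}p_{x[s]}(x_{s+1})^\theta .
\]
Raise this to the power $q-1$, multiply by $W_x^\theta$, take expectations and sum over $x$. The steps in $I$ now have weight $K_{q\theta}$, so the result is at most
\[
Ce^{q(t-|I|)\psi(\theta)+|I|\psi(q\theta)-c(q-1)u}\le Ce^{qt\psi(\theta)-c'h}.
\]

We have $\E Y^q=\sum_x\E[W_x^\theta Y^{q-1}]$, and $v\mapsto v^{q-1}$ is concave and subadditive. Together with \eqref{eq:EY}, this yields
\[
\E Y^q\le(\E Y)^q+t^Ce^{qt\psi(\theta)-c'h}=(1+o(1))(\E Y)^q .
\]
By strict convexity of $v^q$, $Y/\E Y\to1$ in probability. Hence $t^{-1}\log Y_\ell(\theta)\to\psi(\theta)$ for $1\le\theta<\theta_*$.

The function $\log Y_\ell$ is convex, so at $2$ it lies above the secant through any two points of $[1,\theta_*)$. As both points approach $\theta_*$, the value at $2$ of the secant of $\psi$ tends to
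\[
\psi(\theta_*)+(2-\theta_*)\psi'(\theta_*)=2\log\rho .
\]
The equality holds because either $\theta_*=2$ or $\theta_*\psi'(\theta_*)=\psi(\theta_*)$. Thus, whp, $Y_\ell(2)\ge2r^{2t}$ for all $\ell\le J$.

\emph{Step 4: anticoncentration.}
Condition as in Step 1, on data for which this holds. Let $T^{(\ell)}$ be $T$ with the signs of type $\ell$ resampled. For any values of the other signs, its mean square is at least $2r^{2t}$. By (F4),
\[
\Pr\big(|T|\le r^t<|T^{(\ell)}|\big)\ge\tfrac14\,9^{-k}\Pr(|T|\le r^t).
\]
Generate the signs of each type by drawing two independent sign vectors and choosing between them with one selector sign. Given the vectors, $T^2-r^{2t}$ has degree at most $2k$ in the $J$ selectors. Flipping selector $\ell$ resamples type $\ell$. Summing over $\ell$ and using the second part of (F4) gives
\[
\Pr(|T|\le r^t)\le8\cdot9^kJ^{-4^{-k}}.
\]
The unconditional law of $T$ does not depend on $J$, which is arbitrary.
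\end{proof}

\subsection{The Slow Spectrum}

A \emph{periodic orbit} $o$ is a cyclic string, taken up to rotation, that is not a repetition of a shorter one. Denote its length by $|o|$. To each step $(i,j)$ of each orbit, attach an independent variable distributed as $p(j)$ under $\mu_i$. Let $\omega_o$ be their product along $o$. Let $\Sigma$ be the multiset consisting of the eigenvalues of $K$ and, for every $o$, all $|o|$-th roots of $\omega_o$.

\begin{thm}[Long memory]\label{thm:long}
Under Assumption~\ref{as:long}, the chains can be coupled with $(\omega_o)$ so that the following hold.
\begin{enumerate}
\item \textbf{Slow modes:} Almost surely, for every $r>\rho$, only finitely many points of $\Sigma$ have modulus above $r$. If none has modulus exactly $r$, the U-eigenvalues of modulus above $r$ converge to these points, with multiplicity.
\item \textbf{Rate:} In probability,
\[
|\lambda_2|\to\max\Big\{\rho,\ |\lambda_2(K)|,\ \sup_o\omega_o^{1/|o|}\Big\},
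\]
and the limit is almost surely less than $1$.
\end{enumerate}
\end{thm}

\begin{proof}
Give every left-infinite periodic sequence an independent vector, with the law prescribed by its last letter, and define the $\omega_o$ from these vectors. A word with a period at most $d/2$ has a unique periodic extension with such a period, by the Fine--Wilf theorem. Give the word the vector of its extension, and give all other words fresh vectors.

By \eqref{eq:trace}, for $t\le d/2$,
\[
\tr P^t=\sum_{o:\ |o|\text{ divides }t}|o|\,\omega_o^{t/|o|}.
\]
Hence $D$ agrees up to degree $d/2$ with the power series
\[
D_\infty(z)=\prod_o\big(1-\omega_oz^{|o|}\big).
\]
By Lemma~\ref{lem:tight} and Cauchy's formula, the $t$-th coefficients of both have mean modulus at most $CR^{-t}$. For $R'<R$, the mean of $\sup_{|z|\le R'}|D-D_\infty|$ is therefore $O((R'/R)^{d/2})$. Since $R$ can be taken arbitrarily close to $1/\rho$, almost surely $D\to D_\infty$ locally uniformly on $|z|<1/\rho$.

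To find the zeros, put $\bar\omega_o=\E\omega_o$ and $E(v)=(1-v)e^v$. Near $z=0$ we have $\det(I-zK)=\prod_o(1-\bar\omega_oz^{|o|})$, and so
\begin{equation}\label{eq:euler}
D_\infty(z)=\det(I-zK)\,e^{-\sum_ta_tz^t}\prod_o\frac{E(\omega_oz^{|o|})}{E(\bar\omega_oz^{|o|})},
\end{equation}
where $a_t=\sum_{|o|=t}(\omega_o-\bar\omega_o)$. With $\theta=\theta_*$,
\[
\sum_{|o|=t}\E\omega_o^\theta\le\tr K_\theta^t\le n\rho^{\theta t}.
\]
By (F2), $\E|a_t|^\theta\le C\rho^{\theta t}$. Also, $\sum_o(\omega_oR^{|o|})^\theta<\infty$ almost surely for $R<1/\rho$, and likewise for $\bar\omega_o$. This proves the finiteness claim. As $E(v)=1+O(v^2)$, it also extends \eqref{eq:euler} to $|z|<1/\rho$.

The denominators do not vanish there, since $\bar\omega_o^\theta\le\E\omega_o^\theta\le\rho^{\theta|o|}$. So the zeros of $D_\infty$ in this disc are the reciprocals of the points of $\Sigma$ of modulus above $\rho$. Hurwitz's theorem gives 1).

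Lemma~\ref{lem:lower} and \eqref{eq:low} show that $|\lambda_2|\ge r\,n^{-2/k}-o(1)$ whp, for every $r<\rho$ and $k\ge3$. Combined with 1), this gives the limit in 2). It is less than $1$ because $K$ is primitive, every $\omega_o<1$, and only finitely many points of $\Sigma$ have modulus above $(1+\rho)/2$.
\end{proof}

\begin{remark}
When $\theta_*<2$, the second moment is dominated by paths too rare to occur, and it overestimates $\rho$. This is the freezing mechanism known for directed polymers with complex weights on trees \cite{des}.
\end{remark}

\subsection{Exactness of the Mean-Field Closure}

The discrete-time closure of \cite{ling,wuchu,cui} is the iteration
\[
y_{t+1}=\Phi(y_t),\qquad\Phi(y)=\sum_{w}y(w_1)\cdots y(w_d)\,p_w .
\]

\begin{thm}[Closure]\label{thm:closure}
Under Assumption~\ref{as:long}, fix a probability vector $x$ with positive entries. Let $x_t$ be the law of the current node, given the tensor, when $\Pi_0=x^{\otimes d}$. Let $y_0=x$. Then, in probability,
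\[
\sup_{t\ge0}\big(\|x_t-xK^t\|_1+\|y_t-xK^t\|_1\big)\to0 .
\]
\end{thm}

\begin{proof}
Fix $t$ and run two independent walkers with the same tensor. Their histories at times $0,\dots,t-1$ begin with $2t$ specified stretches of $d-t$ initial letters. Whp these stretches are distinct, and then all steps use distinct vectors. Computing two moments shows that $x_t\to xK^t$ in probability.

Let $f$ indicate node $j$, so that $g(z)=\sum_tx_t(j)z^t$, and put $g_K(z)=\sum_t(xK^t)(j)z^t$. In the coupling above, the coefficients of $Dg$ converge in probability to those of $D_\infty g_K$. By Lemma~\ref{lem:tight}, the convergence is locally uniform on $|z|<1/\rho$.

By \eqref{eq:euler}, $D_\infty/(1-z)$ has no zero on a closed disc of random radius greater than $1$. On that disc, $(1-z)g\to(1-z)g_K$ uniformly, in probability. The Taylor coefficients therefore converge in $\ell^1$. Their partial sums are the $x_t(j)$, which proves the claim for $x_t$.

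For the closure, $\E\Phi(y)=yK$, and each coordinate has variance at most $\|y\|_2^{2d}$. The map $\Phi$ is $d$-Lipschitz in $\ell^1$. Chebyshev's inequality on a net of polynomial size shows that $\Phi(y)-yK\to0$ in probability, uniformly over probability vectors with $\|y\|_2\le1-c$. For small $c$, this set contains a neighborhood of the closure of the orbit $(xK^t)$. The powers of $K$ contract zero-sum vectors exponentially. By induction on $t$, the errors accumulate to $o(1)$ and $y_t$ stays in that neighborhood.
\end{proof}

\section{Application: Walks on Random Directed Hypergraphs}

As in \cite{cui}, a hyperedge has an ordered tail $w$ and one head, and the walker chooses among the heads of its current history. Nodes may repeat within a hyperedge.

\emph{Dense hypergraphs.} Keep each hyperedge independently with a fixed probability $\alpha\in(0,1)$, and let a tail without heads move uniformly. Binomial tail bounds give Assumption~\ref{as:large} with $\kappa=(1-\alpha)/\alpha$. A uniformly random tensor, with each $p_w$ uniform on the simplex, satisfies it with $\kappa=1$. For $\kappa=1$, the limits in Theorem~\ref{thm:large} are the $d$-bonacci constants:
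\[
\begin{array}{c|cccc}
d&1&2&3&4\\\hline
\lim n|\lambda_2|^2&1&\frac{1+\sqrt5}{2}&1.839\ldots&1.927\ldots
\end{array}
\]

For the uniform tensor with fixed $n$, we have $\spr K_\theta=\prod_{i=1}^{n-1}\frac{i+1}{i+\theta}$. The increasing function $\theta\psi'-\psi$ is negative at $2$, so $\rho=\sqrt{2/(n+1)}$. The two regimes thus fit together, since $\phi_d\to2$ and $n\rho^2\to2$.

\emph{Sparse hypergraphs over a given network.} Take a strongly connected aperiodic digraph whose out-degrees are at least $k\ge2$ and not all equal to $k$. Give each tail $k$ heads, chosen uniformly among the out-neighbors of its current node. Then $K$ is the simple random walk, $K_\theta=k^{1-\theta}K$, and $\omega_o^{1/|o|}\le1/k$. As $d\to\infty$, Theorem~\ref{thm:long} gives
\[
|\lambda_2|\to\max\{|\lambda_2(K)|,\ k^{-1/2}\}.
\]
The projected graph therefore predicts the limiting rate exactly when $|\lambda_2(K)|\ge k^{-1/2}$.

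\emph{Unequal degrees.} Let $n=1000$. Give each tail two uniformly chosen heads with probability $0.1$, and all $n$ heads otherwise. Then $\spr K_\theta=0.1\cdot2^{1-\theta}+0.9\cdot1000^{1-\theta}$. The second moment predicts a radius above $0.225$, whereas $\theta=1.6$ shows that $\rho<0.207$. Freezing thus occurs even for unweighted hypergraphs.

\section{Conclusion}

For tensors with independent transition vectors, we have determined the convergence rate on large dense networks (Assumption~\ref{as:large}) and at long memory on a fixed network (Assumption~\ref{as:long}). In the second case we have also located all slow modes and justified the mean-field closure for all times. We have not shown that the counts in Theorem~\ref{thm:large} are attained, nor treated $n$ and $d$ growing together. Undirected hypergraphs, whose transition vectors are dependent, are also left open.

\end{document}
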